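# How Fast Can the Identified Set Shrink? Optimal Instance Design in Inverse Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In inverse linear optimization, each observed decision confines the unknown cost vector to a cone, and several decisions confine it to an intersection of cones. We determine how small this identified set can be. For $N\ge2$ linear programs with $n$ variables and $m$ constraints, all chosen before any decision is observed, the smallest root mean squared error under the uniform prior is

$$\frac1N\Big(\Theta\Big(\frac nm\Big)\Big)^{\lfloor n/2\rfloor/\lceil (n-1)/N\rceil},$$

with absolute implied constants. For adaptively chosen instances, the exponent becomes $N\lfloor n/2\rfloor/(n-1)$. Fixed instances can therefore achieve exponential convergence, but only until $N$ reaches the dimension, and their exponent rises in steps. The upper bounds use polytopes that carry out an adaptive search internally. The lower bound for fixed instances uses a variance inequality for the logarithmic barrier.

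**Key words:** inverse optimization, identifiability, experimental design, normal cone, deformed product

## 1. Introduction

Inverse optimization (IO) infers an objective function from decisions that are optimal for it. If the objective is linear and the feasible region is a smooth convex body, one decision reveals the direction of the cost vector. If the region is a polytope, the decision reveals only a cone.

Chan, Sandholtz, and Yousefi (2026) encounter this distinction in their Bayesian framework for IO. They call the intersection of the cones from $N$ instances the *globally identified set* $\Theta_N^*$, and they prove that it collapses to the true vector when the instances vary enough. They also point out that the intersection can be small even though every individual cone is large. They do not quantify this effect.

In this paper, we ask how small $\Theta_N^*$ can be. The answer limits what any collection of linear programs of a given size can reveal. It also guides an experimenter who can choose the problems that a decision maker will solve.

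Two familiar rates suggest different answers. Fixed pairwise comparisons give an error of order $1/N$, whereas adaptive bisection gives an exponentially small error. We find that fixed linear programs behave like bisection at first and like pairwise comparisons later.

The paper makes three contributions.

1. We determine the optimal error of fixed and of adaptive designs for all $N\ge2$, $n\ge2$, and $m>n$, up to an absolute constant in the base of the exponential. In a fixed dimension, the two exponents agree exactly when $N$ divides $n-1$.

2. We prove a lower bound that is stronger than the bound from counting vertices. It shows that some instance must resolve $\lceil (n-1)/N\rceil$ directions on its own, which explains the steps in the exponent.

3. We show that one linear program can answer $\lfloor n/2\rfloor$ sequential queries about its cost vector. We then give a query scheme that spreads the resulting precision evenly over the coordinates.

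## 2. Literature Review

Several papers study the set of costs consistent with observed decisions. Gupta and Zhang (2022) select experiments adaptively to reduce it, and Besbes et al. (2025) relate its angular size to decision regret. Fatemi et al. (2026) prove generalization bounds of order $n/N$ for noiseless IO with randomly drawn instances. Birge et al. (2022) raise the question of designing the constraints when costs are random. Bennouna et al. (2026) study direct linear measurements of the cost. The closest design result is due to Amin and Singh (2016), who recover the rewards of a $d$-state Markov decision process to accuracy $\epsilon$ from $O(\log(d/\epsilon))$ adaptively chosen environments. We are not aware of earlier matching bounds in terms of the number of constraints, or of exponential convergence with fixed linear programs.

Related rates appear in quantization. Fixed hyperplane measurements cannot beat order $1/N$ (Goyal et al. 1998), and we use the same cell-counting idea when $N\ge n-1$. Exponential rates are possible with adaptive thresholds (Baraniuk et al. 2017) or with disconnected quantization cells (Boufounos 2012). In our fixed designs, the instances are chosen in advance and every cell is convex. Our query scheme passes a residual from one query to the next, an idea from sigma–delta and beta encoders (Daubechies et al. 2006).

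Our polytopes are deformed products of polygons in the sense of Amenta and Ziegler (1999). Ben-Tal and Nemirovski (2001) showed that few inequalities, with auxiliary variables, can describe a very fine polygon. The identified sets are the normal cones of the Minkowski sum of the feasible regions. With fewer than $n$ summands, the number of such cones can equal the product of the vertex counts (Fukuda and Weibel 2007). Our lower bound in this range therefore uses the shapes of the cones as well as their number.

## 3. Geometric Motivation and Background

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 3.1. The Identified Set and Its Size

Consider the forward problem

$$\mathbf{FO}(u,\theta):\qquad \text{minimize }\ \theta^\top x\quad\text{subject to }\ x\in\mathcal X(u),$$

where $\mathcal X(u)\subset\mathbb R^n$ is a full-dimensional polytope with at most $m$ facets. The cost vector has the uniform prior on the unit sphere $\mathcal S^{n-1}$, so the optimal solution $x^\star(u,\theta)$ is almost surely a unique vertex. Given instances $u^1,\dots,u^N$ and the true vector $\theta^*$, the globally identified set is

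$$\Theta_N^*=\{\theta\in\mathcal S^{n-1}: x^\star(u^i,\theta)=x^\star(u^i,\theta^*),\ i=1,\dots,N\}.$$

When the decisions are observed exactly, the posterior is uniform on this set.

**Definition 1 (Error of a design).** The error of a design is $r=\min_{\hat\theta}(\mathbb E\|\hat\theta-\theta\|^2)^{1/2}$, where $\theta$ is uniform and $\hat\theta$ ranges over $\mathbb R^n$-valued functions of the $N$ optimal solutions.

This is equivalent to the dispersion measure of Chan et al. (2026). Their $(n-1)\alpha_{\rm RMS}^2$ is the total posterior variance after the logarithmic map at the posterior mean direction. The inverse of that map is 1-Lipschitz, and angles are at most $\pi/2$ times chords. Hence $r^2\le(n-1)\,\mathbb E\alpha_{\rm RMS}^2\le\frac{\pi^2}{2}r^2$.

### 3.2. Counting Decisions

Let $D=\lfloor n/2\rfloor$. By the upper bound theorem (McMullen 1970), the number of vertices of $\mathcal X(u)$ is at most

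$$2\binom mD\le V:=(17m/n)^D. \tag{1}$$

**Lemma 1 (Counting).** *If $\hat\theta$ takes at most $K$ values, then $\mathbb E\|\hat\theta-\theta\|^2\ge\frac12K^{-2/(n-1)}$.*

*Proof.* An open ball of radius $\delta\le1$ meets the sphere in a cap of angular radius at most $\arcsin\delta$. Such a cap has probability at most $\delta^{n-1}/2$. Take $\delta=K^{-1/(n-1)}$ and apply a union bound. ∎

## 4. Instance Design: Fixed vs. Adaptive

A design is *fixed* if all instances are chosen in advance. It is *adaptive* if each instance may depend on the earlier decisions. Let $r_N(m,n)$ and $\bar r_N(m,n)$ be the infima of the error over fixed and adaptive designs, respectively. Define

$$p=\Big\lceil\frac{n-1}{N}\Big\rceil,\qquad a=\frac Dp,\qquad \bar a=\frac{DN}{n-1}.$$

**Theorem 1 (Optimal error).** *There are absolute constants $c,C>0$ such that, for all $n\ge2$, $m>n$, and $N\ge2$,*

$$\frac1N\Big(\frac{cn}{m}\Big)^{a}\le r_N(m,n)\le\frac1N\Big(\frac{Cn}{m}\Big)^{a},
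\qquad
\Big(\frac{cn}{m}\Big)^{\bar a}\le\bar r_N(m,n)\le\Big(\frac{Cn}{m}\Big)^{\bar a}.$$

Sections 5 and 6 prove the lower and upper bounds. We will often use the elementary inequalities

$$1\le a\le\bar a,\qquad n/p\le3a,\qquad \min\{N,n-1\}\le4a. \tag{2}$$

They allow fixed powers of $n/p$ and $\min\{N,n-1\}$ to be absorbed into $C^a$.

When $m/n$ exceeds a large constant, the error of the best fixed design decays exponentially in $N$ up to $N=n-1$. Afterward, $a$ stays at $D$ and only the factor $1/N$ improves.

**Example 1.** Chan et al. (2026) use $n=20$ in their experiments. In this dimension $\bar a=10N/19$, while $a$ is as follows.

| $N$ | 2 | 3 | 4 | 5–6 | 7–9 | 10–18 | $\ge19$ |
|---|---|---|---|---|---|---|---|
| $a$ | 1 | 10/7 | 2 | 5/2 | 10/3 | 5 | 10 |

As $m\to\infty$, the best error is of order $m^{-5}$ with either ten or eighteen fixed instances. With nineteen, it is of order $m^{-10}$.

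**Corollary 1 (Value of adaptivity).** *Let $n,N\ge2$.*

*(i) For fixed $n$ and $N$, the ratio $r_N/\bar r_N$ stays bounded as $m\to\infty$ if and only if $N$ divides $n-1$.*

*(ii) There is an absolute integer $C'$ such that $r_N(C'm,n)\le\bar r_N(m,n)$ whenever $N\log(em/n)\le n$.*

*Proof.* Part (i) holds because $a=\bar a$ exactly when $Np=n-1$. For (ii), assume $c\le1$ in Theorem 1. We have $\bar a\le a(1+N/(n-1))$, and the hypothesis gives $(cn/m)^{N/(n-1)}\ge c^2e^{-2}$. Thus $\bar r_N(m,n)\ge(c^3e^{-2}n/m)^a$. Compare this with the upper bound on $r_N(C'm,n)$. ∎

**Remark 1 (Random covariates and noisy decisions).** By conditioning, the lower bound on $r_N$ applies to any random instances drawn independently of $\theta$. Theorem 1 also holds under the decision-space error model of Chan et al. (2026), with additive noise of any fixed distribution. Noise cannot reduce either infimum. Conversely, dilating the polytopes preserves their normal cones and makes the optimal vertices recoverable with probability arbitrarily close to one.

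## 5. Limits on Identification

An intersection of convex sets can be thin in all $n-1$ directions only if one of the sets is thin in about $(n-1)/N$ directions. We make this precise using the Hessian of the logarithmic barrier, which defines the ellipsoids of Dikin (1967) and is additive under intersection.

### 5.1. Posterior Variance and the Barrier

Derivatives in this section are taken on the sphere, and operators at $\theta$ act on the tangent space $\theta^\perp$. Given vectors $\ell_j$ with $\ell_j^\top\theta>0$, write

$$w_j=\nabla\log(\ell_j^\top\theta)=\frac{\ell_j}{\ell_j^\top\theta}-\theta.$$

**Lemma 2 (Variance).** *Let $L\ge n$, and let $\theta$ be uniform on the nonempty set $\Omega=\{\theta\in\mathcal S^{n-1}:\ell_j^\top\theta>0,\ j=1,\dots,L\}$. Put $H=LI+\sum_jw_jw_j^\top$. For every $b\in\mathbb R^n$,*

$$\mathbb E\|\theta-b\|^2\ge\tfrac1{26}\,\mathbb E\operatorname{tr}H^{-1}.$$

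*Proof.* Put $T=\operatorname{tr}H^{-1}\le1$. For $k=1,\dots,n$, define the vector field $X_k=H^{-1}\nabla\theta_k$ and the function $g_k=X_k^\top HX_k$. Since $\sum_k\nabla\theta_k\nabla\theta_k^\top=I$, we have $\sum_kg_k=T$.

We first bound $\nabla X_k$. On the sphere, $\nabla^2\theta_k=-\theta_kI$ and $\nabla w_j=-I-w_jw_j^\top$. Differentiating $HX_k=\nabla\theta_k$ and writing $w=\sum_jw_j$ gives

$$H\nabla X_k=(w^\top X_k-\theta_k)I+wX_k^\top+2\sum_j(w_j^\top X_k)w_jw_j^\top. \tag{3}$$

The matrix $U$ with rows $w_j^\top H^{-1/2}$ has operator norm at most one, and $\sum_j(w_j^\top X_k)^2\le g_k$. Together with $H\succeq LI$, this gives

$$|w^\top X_k|\le\sqrt{Lg_k},\qquad \|H^{-1/2}w\|\le\sqrt L,\qquad \|H^{-1/2}X_k\|\le\sqrt{g_k}/L,$$

and $\|H^{-1}\|_F\le\min\{L^{-1/2},\sqrt T\}$. Multiply (3) by $H^{-1/2}$ on both sides. Its last term becomes $2U^\top\operatorname{diag}(w_j^\top X_k)U$, whose Frobenius norm is at most $2\sqrt{g_k}$. Therefore

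$$\|H^{1/2}(\nabla X_k)H^{-1/2}\|_F\le4\sqrt{g_k}+|\theta_k|\sqrt T. \tag{4}$$

Traces are invariant under similarity, so Minkowski's inequality yields $\sum_k\operatorname{tr}((\nabla X_k)^2)\le25T$.

Next, $\mathbb E\operatorname{div}Y=0$ for every smooth field $Y$ on $\Omega$ such that $\|H^{1/2}Y\|$ and $\operatorname{div}Y$ are bounded. To see this, multiply $Y$ by $\prod_j\chi(\ell_j^\top\theta/\epsilon)$, where $\chi$ is smooth, vanishes below 1, and equals 1 above 2. The derivative of this cutoff along $Y$ is bounded uniformly in $\epsilon$, because each $w_j^\top Y$ is bounded. It also tends to zero pointwise. The claim follows from the divergence theorem and dominated convergence.

The Bochner–Yano identity (Yano and Bochner 1953) on $\mathcal S^{n-1}$ states that

$$\operatorname{div}\big(\nabla_XX-(\operatorname{div}X)X\big)=\operatorname{tr}((\nabla X)^2)+(n-2)\|X\|^2-(\operatorname{div}X)^2.$$

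For $X=X_k$, inequality (4) supplies the boundedness conditions above, so the left side has mean zero. Since $(n-2)\|X_k\|^2\le g_k$, we obtain $\sum_k\mathbb E(\operatorname{div}X_k)^2\le26\,\mathbb ET$.

Finally, take $Y=(\theta_k-b_k)X_k$ and sum over $k$. By Cauchy–Schwarz,

$$\mathbb ET=-\sum_k\mathbb E\big[(\theta_k-b_k)\operatorname{div}X_k\big]\le\big(\mathbb E\|\theta-b\|^2\big)^{1/2}(26\,\mathbb ET)^{1/2}.\qquad∎$$

### 5.2. The Contribution of Each Instance

For a simple polytope, the costs that make a given vertex uniquely optimal form a cone $\{z:\ell_j^\top z>0,\ j=1,\dots,n\}$. Here the $\ell_j$ are the linearly independent edge directions at that vertex. Using the cone that contains $\theta$, define

$$A(\theta)=I+\frac1n\sum_{j=1}^nw_jw_j^\top.$$

**Lemma 3 (Determinant).** *For a simple polytope with at most $V$ vertices, $\mathbb E(\det A(\theta))^{1/4}\le C^n\sqrt V$.*

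*Proof.* We first show that if $Y$ has a log-concave density $f$ on $(0,\infty)^k$, then

$$\mathbb E\Big(f(Y)\prod_jY_j\Big)^{-1/2}\le C^k. \tag{5}$$

For $k=1$, rescale so that the median is one. Log-concavity of the survival function gives $\mathbb P(Y\le y)\le y$ for $y\le1$ and $\mathbb P(Y\ge y)\le2^{-y}$ for $y\ge1$. By Cauchy–Schwarz on dyadic intervals,

$$\int_0^\infty\sqrt{f(y)/y}\,dy\le\sum_{i\in\mathbb Z}\mathbb P(2^i\le Y<2^{i+1})^{1/2}\le C.$$

For general $k$, factor $f$ into the conditional densities of $Y_j$ given $Y_1,\dots,Y_{j-1}$. These are log-concave, since marginals of log-concave densities are log-concave (Prékopa 1973). Applying the one-dimensional bound successively proves (5).

Now write $\theta=G/\|G\|$ with $G$ standard Gaussian, and let $W$ have rows $\ell_j^\top/(\ell_j^\top G)$. Then

$$\det(I+W^\top W)=\sum_{J\subseteq\{1,\dots,n\}}\det(W_JW_J^\top),$$

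where $W_J$ consists of the rows in $J$ and the empty determinant is one.

Fix a cone $K$, of probability $\pi_K$, and a nonempty set $J$. Let $\Gamma$ be the Gram matrix of $(\ell_j)_{j\in J}$. Conditional on $G\in K$, the vector $Y=(\ell_j^\top G)_{j\in J}$ has a log-concave density $f\le\pi_K^{-1}(\det\Gamma)^{-1/2}$. Hence

$$\det(W_JW_J^\top)=\frac{\det\Gamma}{\prod_jY_j^2}\le\Big(\pi_Kf(Y)\prod_jY_j\Big)^{-2}.$$

By (5) and subadditivity of the fourth root,

$$\mathbb E\det(I+W^\top W)^{1/4}\le(1+C)^n\sum_K\sqrt{\pi_K}\le(1+C)^n\sqrt V.$$

When $\|G\|^2\le n$, the operator $A(\theta)$ is dominated by the compression of $I+W^\top W$ to $\theta^\perp$, so $\det A\le\det(I+W^\top W)$. This event is independent of $\theta$ and has probability at least $1/2$. The result follows. ∎

**Lemma 4 (Pigeonhole for eigenvalues).** *Let $A_1,\dots,A_N\succeq I$ act on a space of dimension greater than $N(p-1)$. Then*

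$$\operatorname{tr}\Big(\sum_iA_i\Big)^{-1}\ge\frac pN\Big(\max_i\det A_i\Big)^{-1/p}.$$

*Proof.* Let $\mu_k$ denote the $k$th largest eigenvalue, and relabel so that $A_1$ maximizes $\mu_p(A_i)$. Choose a $p$-dimensional subspace orthogonal to the top $p-1$ eigenvectors of each of $A_2,\dots,A_N$. Let $B$ be the compression of $\sum_iA_i$ to this subspace. For $k\le p$, interlacing gives

$$\mu_k(B)\le\mu_k(A_1)+(N-1)\mu_p(A_1)\le N\mu_k(A_1).$$

Thus $\det B\le N^p\det A_1$. The claim follows from $\operatorname{tr}(\sum_iA_i)^{-1}\ge\operatorname{tr}B^{-1}\ge p(\det B)^{-1/p}$. ∎

### 5.3. Proof of the Lower Bounds in Theorem 1

An adaptive design has at most $V^N$ outcomes. Lemma 1 and (1) give the lower bound on $\bar r_N$.

For a fixed design, we may assume that the polytopes are simple. A small generic perturbation of the right-hand sides achieves this and subdivides the normal cones, which cannot increase the error.

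Suppose first that $N\ge n-1$, so that $p=1$. The walls of all the cones lie in at most $NnV$ hyperplanes through the origin. These cut the sphere into at most $2(NnV)^{n-1}$ cells. Lemma 1 gives $r\ge c/(NnV)$, which suffices because $n\le3a$.

Now suppose that $N<n-1$, and let $A_i(\theta)$ be the operator for instance $i$. Each identified set is described by $L=Nn$ inequalities, and the corresponding operator in Lemma 2 is $H=n\sum_iA_i$. By Lemma 3, Markov's inequality, and a union bound,

$$\max_i\det A_i\le(2N)^4C^{4n}V^2$$

with probability at least $1/2$. Apply Lemma 2 on each identified set. Since $N(p-1)<n-1$, Lemma 4 then gives

$$r^2\ge\frac{p}{52\,nN}\big((2N)^4C^{4n}V^2\big)^{-1/p}.$$

By (2), the right side is at least $c^aV^{-2/p}$. Since $V^{-1/p}=(n/(17m))^a$, the proof is complete. ∎

## 6. Instance Design via Deformed Products

We estimate the sign of $\theta_n$ and the ratios $v_i=\theta_i/\theta_n$ for $i<n$. Write $\langle t\rangle=1+|t|$.

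### 6.1. A Linear Program That Answers Sequential Queries

**Definition 2 (Query scheme).** A scheme of length $L$ and width $k$ consists of queries

$$t_l=\phi_l(v)+\sum_{j<l}f_{lj}(t_j),\qquad l=1,\dots,L,$$

where each $\phi_l$ is affine. Query $j$ has a partition of $\mathbb R$ into between 2 and $k$ nondegenerate intervals, and its *answer* is the interval containing $t_j$. Each $f_{lj}$ is affine on every bounded interval of that partition and zero on the two unbounded intervals. It may be discontinuous.

**Lemma 5 (Simulation).** *Consider a scheme of length $L\le D$ and width $k$. For every $\epsilon>0$, there is a full-dimensional polytope in $\mathbb R^n$ with at most $2kn$ facets whose optimal vertex reveals the sign of $\theta_n$ and all the answers, except on an event of probability $\epsilon$.*

*Proof.* We first remove the discontinuities. Beside each cut point $\tau$, place a *ramp*: use $[\tau+\delta,\tau+2\delta]$ if $\tau$ belongs to the interval on its left, and $[\tau-2\delta,\tau-\delta]$ otherwise. The gaps between ramps correspond to the intervals of the partition. Define $\tilde f_{lj}$ by the corresponding affine formula on each gap and by linear interpolation on each ramp.

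Call $\theta$ *good* if $\theta_n\neq0$ and every $t_j$ lies in the open gap corresponding to its answer. In that case $\tilde f_{lj}(t_j)=f_{lj}(t_j)$. Every $\theta$ with $\theta_n\ne0$ is good for all small $\delta$. Fix $\delta$ so that the good set has probability at least $1-\epsilon/2$.

Let $\mathcal N_j\subset\mathbb R^2$ consist of the unit vectors in the directions $\pm(0,1)$ and $\pm(1,b)$, where $b$ ranges over the ramp endpoints of query $j$. It has at most $4k$ elements. Define

$$F_{lj}(z_1,z_2)=z_1\tilde f_{lj}(z_2/z_1),\qquad F_{lj}(0,z_2)=0.$$

This function is linear on each closed sector between consecutive vectors of $\mathcal N_j$.

For small $\xi>0$, define $Q\subset(\mathbb R^2)^L$ by the inequalities

$$\nu^\top x^j\le1+\sum_{l>j}\xi^{\,l-j}F_{lj}(\nu)\,x^l_2,\qquad \nu\in\mathcal N_j,\quad j=1,\dots,L. \tag{6}$$

When $\xi=0$, each $x^j$ ranges over a polygon circumscribed about the unit circle, with one edge for every $\nu\in\mathcal N_j$. For small $\xi$, downward induction on $j$ shows that $Q$ is bounded and that this polygon keeps its normal cones for all feasible values of the later variables.

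Maximize over $Q$ the objective

$$\sum_l\xi^l\theta_n\big(x_1^l+\phi_l(v)x_2^l\big), \tag{7}$$

whose coefficients are linear in $\theta$. We eliminate $x^1,x^2,\dots$ in order.

Suppose the current coefficient of $x^j$ is $z=\alpha\nu+\alpha'\nu'$, where $\nu,\nu'\in\mathcal N_j$ are consecutive and $\alpha,\alpha'>0$. The maximizing $x^j$ is unique, and its active constraints are $\nu$ and $\nu'$. By linearity of $F_{lj}$ on the sector, its value is

$$\alpha+\alpha'+\sum_{l>j}\xi^{\,l-j}F_{lj}(z)\,x_2^l.$$

If $\theta$ is good and $z=\xi^j\theta_n(1,t_j)$, this adds $\xi^l\theta_nf_{lj}(t_j)$ to the coefficient of $x_2^l$. By induction, every $x^j$ has coefficient $\xi^j\theta_n(1,t_j)$ when it is eliminated. The optimum is therefore unique. Its active constraints identify the sectors containing these vectors, and hence the sign of $\theta_n$ and all the answers.

It remains to express the problem with cost $\theta$. Write (7) as $\theta^\top Bx$ on $Q'=Q\times[-1,1]^{n-2L}$, with zero coefficients on the added variables. For small $\zeta>0$, the matrix $B+\zeta I$ is invertible. Set $\mathcal X=-(B+\zeta I)Q'$.

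Minimizing $\theta^\top x$ over $\mathcal X$ is equivalent to maximizing $\theta^\top(B+\zeta I)x$ over $Q'$. For each good $\theta$, uniqueness implies that the $Q$-component of the optimum is unchanged for all small $\zeta$. Choose $\zeta$ so that the exceptions have probability at most $\epsilon/2$. The number of facets is at most $4kL+2(n-2L)\le2kn$. ∎

### 6.2. Sharing Precision Among Coordinates

A query with about $\lambda$ answers supplies one digit in base $\lambda$. We need to give each coordinate the same number $\rho$ of digits, even when $\rho$ is not an integer.

**Lemma 6 (Fractional digits).** *Let $\lambda\ge2$ and $d\ge1$ be integers, and let $\rho\ge1$ with $\rho d$ an integer. There are schemes of length at most $\rho d$ and width $200\lambda$ whose answers give estimates with the following guarantees.*

*(i) If $\rho<2$, then $\sum_i(\hat v_i-v_i)^2\le C\lambda^{-2\rho}\sum_i\langle v_i\rangle^{2.9}$ for all $v\in\mathbb R^d$.*

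*(ii) For any $\rho$, $\max_i|\hat v_i-v_i|\le C\lambda^{-\rho}$ for all $v\in[0,1]^d$.*

*Proof.* We prove (i) in four steps and then deduce (ii).

*Step 1: The quantizer.* Set $\tau_0=0$ and $\tau_{j+1}=\tau_j+\langle\tau_j\rangle^{1.1}/(4\lambda)$. While $\langle\tau_j\rangle<\lambda^{10}$, we have $\langle\tau_{j+1}\rangle\le\frac54\langle\tau_j\rangle$, so $\langle\tau_j\rangle^{-0.1}$ falls by at least $1/(80\lambda)$ per step. There are thus at most $80\lambda$ such indices.

If $\langle t\rangle<\lambda^{10}$, let $q(t)$ round $t$ toward zero to one of the points $\pm\tau_j$, and put

$$e(t)=t-q(t),\qquad\omega(t)=\langle q(t)\rangle^{0.1}.$$

Otherwise put $q(t)=e(t)=0$ and $\omega(t)=1$. This defines a partition with at most $200\lambda$ intervals, on each of which $q$ and $\omega$ are constant and $e$ is affine. For all $t$,

$$|e(t)|\le\frac{\omega(t)\langle t\rangle}{4\lambda},\qquad 1\le\omega(t)\le\min\{\lambda,\langle t\rangle^{0.1}\},\qquad |t-q(t)-e(t)|\le\frac{\langle t\rangle^{1.2}}{\lambda^2}. \tag{8}$$

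If $\lambda^{\rho-1}<4$, querying each $v_i$ and returning $q(v_i)$ proves (i). Assume from now on that $\lambda^{\rho-1}\ge4$.

*Step 2: The queries.* Let $\sigma_i$ be the fractional part of $i\rho$, and put $\beta_i=\lambda^{\sigma_{i-1}-1}\in[1/\lambda,1]$. Call $i$ *short* if $\sigma_i=\sigma_{i-1}+\rho-1$ and *long* if $\sigma_i=\sigma_{i-1}+\rho-2$. There are $(\rho-1)d$ long indices, and $d$ is one of them.

Starting from $z_0=0$, define

$$t_i=v_i+\frac{\beta_iz_{i-1}}2,\qquad s_i=\frac{e(t_i)}{\beta_i}-\frac{z_{i-1}}2,\qquad z_i=\begin{cases}s_i,&i\text{ short},\\ \lambda e(s_i)/\omega(s_i),&i\text{ long}.\end{cases} \tag{9}$$

Query every $t_i$, and also query $s_i$ when $i$ is long. Expanding the recursion shows that these $\rho d$ queries satisfy Definition 2.

*Step 3: Size of the queries.* If $\beta_i|z_{i-1}|/2\le\langle v_i\rangle$, then (8) gives $|e(t_i)|\le\langle v_i\rangle^{1.1}/\lambda$. Otherwise $\langle t_i\rangle\le\beta_i|z_{i-1}|$, and (8) gives $|e(t_i)|\le\beta_i|z_{i-1}|/4$. In both cases,

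$$|s_i|\le\langle v_i\rangle^{1.1}+\tfrac34|z_{i-1}|.$$

Also $|z_i|\le\max\{1,|s_i|\}$. Define $y_0=0$ and $y_i=\langle v_i\rangle^{1.1}+\frac34y_{i-1}$. By induction, $|s_i|$, $|z_i|$, and $\langle t_i\rangle$ are all at most $y_i$.

*Step 4: Decoding.* Work backward from $\hat z_d=0$. Set $\tilde s_i=q(s_i)$ for long $i$ and $\tilde s_i=\hat z_i$ for short $i$, and then set $\hat z_{i-1}=-2\tilde s_i$. Define

$$\delta_i=\lambda|e(t_i)|+\lambda\beta_i|s_i-\tilde s_i|,\qquad Y_i=\sum_{j=i}^d2^{\,i-j}y_j^{1.2}.$$

The formula for $s_{i+1}$ in (9) gives $|z_i-\hat z_i|\le2\lambda^{-\sigma_i}\delta_{i+1}$ for $i<d$. For long $i$, (8) gives $\delta_i\le4y_i^{1.2}$. For short $i$,

$$\delta_i\le y_i^{1.2}+2\lambda^{1-\rho}\delta_{i+1}\le y_i^{1.2}+\tfrac12\delta_{i+1}.$$

Hence $\delta_i\le4Y_i$, and

$$|z_i-\hat z_i|\le16\lambda^{-\sigma_i}Y_i. \tag{10}$$

This also holds for $i=d$, because $\sigma_d=0$.

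By (9), $v_i=t_i-e(t_i)+\beta_is_i$. Accordingly, return

$$\hat v_i=\begin{cases}q(t_i)+\beta_i\hat z_i,&i\text{ short},\\ q(t_i)+\beta_i\big(q(s_i)+\omega(s_i)\hat z_i/\lambda\big),&i\text{ long}.\end{cases}$$

We have $\beta_i\lambda^{-\sigma_i}=\lambda^{-\rho}$ for short $i$ and $\beta_i\lambda^{-1-\sigma_i}=\lambda^{-\rho}$ for long $i$. Since $\rho<2$, (8) and (10) yield

$$|\hat v_i-v_i|\le C\lambda^{-\rho}y_i^{0.1}Y_i\le C\lambda^{-\rho}Y_i^{13/12}. \tag{11}$$

The sequences $Y$ and $y$ are convolutions with summable geometric sequences. Two applications of Young's inequality give

$$\sum_iY_i^{13/6}\le C\sum_iy_i^{2.6}\le C\sum_i\langle v_i\rangle^{2.86},$$

which proves (i).

For (ii), first extract $\lfloor\rho\rfloor-1$ digits in base $\lambda$ from each coordinate. Each digit takes one query and leaves a rescaled remainder in $[0,1]$. Apply the scheme from (i) to the final remainders, with exponent $\rho-\lfloor\rho\rfloor+1$. For bounded inputs every $Y_i$ is at most $C$, so (11), or (8) in the case handled in Step 1, gives the claim. ∎

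### 6.3. Proof of the Upper Bounds in Theorem 1

Given $\hat v$, set $\hat\theta=\operatorname{sign}(\theta_n)(\hat v,1)/\|(\hat v,1)\|$. Then

$$\|\hat\theta-\theta\|^2\le4\theta_n^2\sum_{i<n}(\hat v_i-v_i)^2. \tag{12}$$

Write $(\theta_n,\theta_i)=R(\cos\psi,\sin\psi)$. The angle $\psi$ is uniform and independent of $R$, and $\mathbb ER^2=2/n$. Since $|\cos\psi|^{-0.9}$ is integrable, for every $x\ge1$ we have

$$\mathbb E\big[\theta_n^2\langle v_i\rangle^{2.9}\big]\le\frac Cn,\qquad \mathbb E\big[\theta_i^2\mathbf 1\{\langle v_i\rangle\ge x\}\big]\le\frac{C}{nx}. \tag{13}$$

Assume first that $m\ge800n$, and put $\lambda=\lfloor m/(400n)\rfloor$. By Lemma 5, each instance can simulate $D$ queries of width $200\lambda$. We use only finitely many polytopes, so their failure probabilities can be made negligible.

*Allocation for a fixed design.* Set $d=p$, $\rho=a$, and $M=\max\{1,\lfloor N/(n-1)\rfloor\}$. Cover the $n-1$ coordinates by $\lceil(n-1)/d\rceil$ groups of size $d$, whose total size is at most $2(n-1)$. Assign $M$ instances to each group. This uses at most $N$ instances, each with $\rho d=D$ queries. Note that $M=1$ unless $d=1$.

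*Allocation for an adaptive design.* Use one group, with $d=n-1$, $\rho=\bar a$, and $M=1$. Divide its $ND$ queries into $N$ consecutive batches. Once the earlier answers are known, the terms $f_{lj}(t_j)$ from earlier batches are known affine functions of $v$. The next batch is therefore a scheme to which Lemma 5 applies.

For both allocations, we claim that

$$\mathbb E\|\hat\theta-\theta\|^2\le C^\rho M^{-2}\lambda^{-2\rho}. \tag{14}$$

If $1<\rho<2$, then $d\ge2$ and $M=1$. The claim follows from Lemma 6(i), (12), and (13).

Otherwise $\rho=1$ or $\rho\ge2$. Put $K=M\lambda$ and $b=2\rho+1$, and cut the line at the points

$$\pm\big((K/j)^b-1\big),\qquad j=1,\dots,K. \tag{15}$$

Suppose $v_i$ lies between the cuts indexed by $j+1$ and $j$. Since $(1+1/j)^b-1\le2^b/j$ and $1/j\le2\langle v_i\rangle^{1/b}/K$, this interval has length at most $2^{b+1}\langle v_i\rangle^{4/3}/K$.

Divide the $2K-2$ bounded intervals into $M$ runs of at most $2\lambda$ consecutive intervals, and use one scheme for each run. The scheme first spends one query per coordinate to locate $v_i$ within its run. It passes on the relative position of $v_i$ in its interval, or zero if $v_i$ is outside the run. These positions lie in $[0,1]$.

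By Lemma 6(ii), the remaining $(\rho-1)d$ queries determine each position to within $C\lambda^{1-\rho}$. When $\rho=1$, no further query is needed. Whenever $v_i$ lies in a bounded interval, we obtain

$$|\hat v_i-v_i|\le C2^b\langle v_i\rangle^{4/3}M^{-1}\lambda^{-\rho}.$$

In the remaining case, $\langle v_i\rangle\ge K^b$, and we set $\hat v_i=0$. Since $K^{-b}\le M^{-2}\lambda^{-2\rho}$, inequalities (12) and (13) prove (14).

Both upper bounds now follow from $1/\lambda\le800n/m$ and, for fixed designs, $N/M\le8a$.

It remains to treat $n<m<800n$. The adaptive bound follows from $\bar r_N\le1$. The fixed bound reduces to $r_N\le C^a/N$, which follows from $r_N\le1$ and (2) when $N\le4n$.

For $N>4n$, note that a simplex sufficiently close to a segment with direction $w$ reveals the sign of $w^\top\theta$ with arbitrarily high probability. Use one such simplex for the sign of $\theta_n$. Use another for each coordinate and each cut in (15), with $b=3$ and $K=\lfloor N/(2n)\rfloor$. This takes at most $N$ instances. The calculation for $\rho=1$ gives $r_N\le C/K\le Cn/N$, and $n\le3a$ completes the proof. ∎

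## 7. Conclusions

We determined how small the globally identified set can be, in mean square, for any number $N\ge2$ of linear programs of a given size. When $N\log(em/n)\le n$, a constant factor more constraints compensates for choosing all instances in advance. Beyond $N=n-1$, the error of fixed designs falls only as $1/N$, while that of adaptive designs continues to fall exponentially.

These results describe the information available in principle. The constants are not optimized, the error is averaged over the prior, and the attaining polytopes can be very poorly conditioned. We have not determined the best rates when the vertices must be well separated relative to the diameter, or when the guarantee must hold for every cost vector.
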